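# THE COST OF UNKNOWN PROPENSITIES UNDER NETWORK INTERFERENCE: MINIMAX DESIGN-BASED INFERENCE WITHOUT AN OUTCOME MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based analysis treats potential outcomes as fixed and unmodeled, so no outcome regression is guaranteed to offset errors in an estimated propensity. We determine what these errors cost on a network. We assume independent treatments, bounded outcomes, overlap, a known network of bounded degree, and a propensity in a known class whose entropy gives the estimation rate $\delta$. Let $\theta(m)$ be a known bound on the root-mean-square effect of treatments outside a ball of at most $m$ nodes, and let $m_\delta$ solve $\theta(m)\approx m\delta^2$. We construct an estimator of exposure contrasts that lies within $O(n^{-1/2}+\delta^2\sqrt{m_\delta})$ of the known-design Horvitz–Thompson estimator. If $\sum_m\theta(m)/\sqrt m<\infty$, this is the minimax rate up to constants, in the worst case over propensity classes, for increasing exposures on every connected network of regular growth. Under the same summability, Wald intervals are asymptotically valid whenever $\delta^2\sqrt{m_\delta}=o(n^{-1/2})$. For $\theta(m)=m^{-\gamma}$ with $\gamma>1/2$, the threshold for root-$n$ estimation is $\delta\asymp n^{-1/4-1/(8\gamma+4)}$. The estimator is not computationally efficient in general.

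## 1 Introduction

Under network interference, the treatment of one node can change the outcomes of others. In a randomized experiment, exposure contrasts can be estimated without modeling outcomes, even when interference reaches arbitrarily far, provided it decays (Leung, 2022; Gao and Ding, 2025). In an observational study the propensities must be estimated. Propagation-Integrated Inference (PIN; Anonymous, 2027) corrects for their error, but its coverage theorem requires consistent prediction of every node's exposure-specific mean, and interference that stops at a fixed radius. We ask how well the propensity must be learnable when both requirements are removed.

There are three challenges. The *Calibration* challenge is to cancel the propensity error without predicting outcomes. The *Leakage* challenge is that training outcomes depend on held-out treatments, however the sample is split. The *Uncertainty* challenge is that the fitted correction need not converge.

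We propose Sparse-Pilot Calibration (SPC). It reads a sparse random sample of outcomes, replaces each by a coin flip, and fits a correction supported away from the sampled nodes. The coin flips turn the decay of interference into a bound on the information that the correction carries about held-out treatments.

With bounded degree, bounded outcomes, overlap, and a correctly specified propensity class of complexity $\delta$, SPC adds an error of order $n^{-1/2}+\delta^2\sqrt{m_\delta}$ to that of the known-design estimator (Theorem 4.1). For summable decay, it gives valid Wald intervals when the second term is negligible (Theorem 4.2). For increasing exposures on networks of regular growth, no estimator has a better worst-case rate (Theorem 5.1 and Corollary 5.2). Table 1 lists the consequences. All three regimes give rate $n^{-1/2}$ in an experiment, but they separate once the design is unknown.

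**Table 1:** Minimax cost of unknown propensities, under the conditions of Corollary 5.2.

| Interference | Cost $\delta^2\sqrt{m_\delta}$ | Root-$n$ rate if and only if |
|---|---|---|
| Finite range | $\delta^2$ | $\delta\lesssim n^{-1/4}$ |
| $\theta(m)=\exp(-cm^{1/d})$ | $\delta^2\log^{d/2}(2/\delta)$ | $\delta\lesssim n^{-1/4}(\log n)^{-d/4}$ |
| $\theta(m)=m^{-\gamma}$, $\gamma>1/2$ | $\delta^{2-1/(1+\gamma)}$ | $\delta\lesssim n^{-1/4-1/(8\gamma+4)}$ |

## 2 Network Interference

Let $A$ be a known undirected network on $\{1,\dots,n\}$ with maximum degree at most $\Delta\ge1$. Write $B(i,r)$ for the ball of radius $r$ around $i$, $N_i=B(i,1)$, and $v_r=\max_i|B(i,r)|$.

Treatments $D_j\sim\mathrm{Bernoulli}(e_j)$ are independent. The potential-outcome functions $Y_i:\{0,1\}^n\to[0,1]$ are fixed, and we observe $D$ and $Y_i=Y_i(D)$. The exposure $T_i$ is a known function of $D_{N_i}$. It need not determine $Y_i$.

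Let $I_i(t)=\mathbf 1\{T_i=t\}$. For a propensity vector $f$, let $\pi_i(t;f)=\Pr_f(T_i=t)$ and $w_i(t;f)=1/\pi_i(t;f)$. For distinct exposures $t,t'$, the estimand is the one studied by PIN:
$$\tau=\frac1n\sum_i\{\mu_i(t)-\mu_i(t')\},\qquad \mu_i(t)=\mathbb E_e[Y_i\mid T_i=t].$$
When $e$ is known, an unbiased estimator is (Aronow and Samii, 2017)
$$\widehat\tau_{\rm HT}=\frac1n\sum_iF_i,\qquad F_i=\{w_i(t;e)I_i(t)-w_i(t';e)I_i(t')\}Y_i .$$

**Assumption 1 (model and overlap).** The vector $e$ belongs to a known class $\mathcal E\subset[0,1]^n$, and $\pi_i(t;f),\pi_i(t';f)\ge\epsilon$ for all $i$ and $f\in\mathcal E$.

Typically $\mathcal E$ is a propensity model evaluated at the fixed pretreatment features.

We index neighborhoods by volume. For an integer $m\ge\Delta+1$, let $B_i^m=B(i,r)$, where $r\le n$ is the largest radius with $v_r\le m$. These sets increase with $m$ and satisfy $N_i\subset B_i^m\subset B(i,m)$. Each has at most $m$ nodes. By symmetry, each node lies in at most $m$ of them.

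**Assumption 2 (decay).** For a known nonincreasing $\theta:\mathbb N\to[0,1]$ tending to zero,
$$\big\|Y_i-\mathbb E_e[Y_i\mid D_{B_i^m}]\big\|_{L^2}\le\theta(m)\qquad\text{for all }i\text{ and }m\ge\Delta+1 .$$

This is a mean-square form of approximate neighborhood interference (Leung, 2022). We call $\theta$ *summable* if $\sum_m\theta(m)/\sqrt m<\infty$. In that case $\widehat\tau_{\rm HT}$ has standard deviation $O(n^{-1/2})$ (Lemma B.1).

For example, consider a linear-in-means model with bounded inputs and feedback coefficient of modulus less than one, rescaled to $[0,1]$. Truncating its Neumann series shows that treatments beyond distance $r$ have an exponentially small effect. If $v_r\le Cr^d$, Assumption 2 holds with $\theta(m)=\min\{1,C'\exp(-cm^{1/d})\}$. The PIN paper simulates linear-in-means outcomes but notes that its theory does not cover them.

## 3 Observational Network Interference without an Outcome Model: Challenges

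Write $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and $\|x\|_n^2=\langle x,x\rangle$. Let $\mathcal H(u)$ be the logarithm of the size of a smallest $u$-net of $\mathcal E$ in this norm, with points in $\mathcal E$.

**Assumption 3 (complexity).** For some $\delta\in[n^{-1/2},1]$, with $\delta_k=2^{-k}\delta$ and $J=\lceil\log_2(1/\delta)\rceil$,
$$\sum_{k=0}^J\delta_k\sqrt{\mathcal H(\delta_k)}\le2\sqrt n\,\delta^2 .$$

This is the usual entropy condition for least squares to attain rate $\delta$. It holds when $\log|\mathcal E|\le n\delta^2$. If $\mathcal H(u)\lesssim u^{-\varsigma}$ with $\varsigma<2$, it holds with $\delta\asymp n^{-1/(2+\varsigma)}$. It restricts the class, and so is stronger than having one $\delta$-accurate estimate. Define the *propagation volume*
$$m_\delta=\min\{m\ge\Delta+1:\ \theta(m)\le m\delta^2\}. \tag{1}$$

Existing doubly robust network methods use outcome regressions (Ogburn et al., 2024; Emmenegger et al., 2025; Anonymous, 2027). Heng et al. (2026) obtain fixed-population coverage by taking a union of known-design intervals over regenerated propensity estimates. Kandiros et al. (2026) develop minimax theory for network experiments, and Yu et al. (2026) use neighborhood-excluded cross-fitting in experiments.

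The closest debiasing results concern i.i.d. data. Wang and Shah (2020) obtain a bias quadratic in the propensity rate for sparse logistic models, with no outcome model. Gu (2026) extends their moment constraints to general function classes. Our Step 2 builds on that idea. To our knowledge, these works give neither its analogue for a fixed population on a network nor the dependence of the optimal rate on the decay of interference.

**Calibration.** The plug-in error is an inner product between the weight error and the outcomes. It suffices to find a vector that has nearly the same inner products as the outcomes with all weight errors that $\mathcal E$ permits.

**Leakage.** This vector must be nearly independent of the treatments at which it is used. Setting aside a ball of $m$ nodes around each training outcome leaves room for about $n/m$ such outcomes, and still allows some dependence. We will see that these two effects cost $\delta^2\sqrt m$ and $\theta(m)/\sqrt m$. Equation (1) balances them.

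**Uncertainty.** The fitted vector need not have a deterministic limit, so the normal approximation and the variance bound must hold uniformly over its possible values.

## 4 Sparse-Pilot Calibration

Fix an integer $m\ge\Delta+1$ and $0<\rho\le1/\{4(\Delta+1)\}$, and put $q=\rho/m$. Let $\mathcal E_k$ be a smallest $\delta_k$-net of $\mathcal E$, with $\mathcal E_{-1}=\mathcal E_0$. Ties are broken by a fixed rule.

### 4.1 Step 1: Construct the Pilot

Independently of the data and of each other, place each node in a set $R$ with probability $\rho$ and in a set $S$ with probability $q$. Define
$$U=R\cup\bigcup_{i\in S}B_i^m .$$
Call node $i$ *free* if $N_i\cap U=\emptyset$.

For each $i\in S$, toss a coin with success probability $(1+2Y_i)/4$. Set $\widetilde Y_i=3/2$ on success and $\widetilde Y_i=-1/2$ otherwise, so that $\widetilde Y_i$ has conditional mean $Y_i$. The *pilot* is $(R,S,D_U,\widetilde Y_S)$. Estimate the propensity by
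$$\widehat e\in\arg\min_{f\in\mathcal E_0}\sum_{j\in R}(D_j-f_j)^2 .$$

### 4.2 Step 2: The Calibrated Estimator

Carry out this step separately for $t$ and $t'$, using the same pilot. We suppress the exposure argument. Put
$$G_i=I_iY_i,\qquad \widetilde G_i=q^{-1}\mathbf 1\{i\in S\}I_i\widetilde Y_i,\qquad h_k=2\mathcal H(\delta_k)+k+1,\qquad\lambda_k=\sqrt{h_k/(qn)} .$$
For $0\le k\le J$ and each $(f,f')\in\mathcal E_k\times\mathcal E_{k-1}$ with $w(f)\ne w(f')$, form
$$u=\frac{w(f)-w(f')}{\|w(f)-w(f')\|_n},\qquad \bar u_i=u_i\mathbf 1\{|u_i|\le1/\lambda_k\}.$$
Let $\mathcal U_k$ collect these truncated directions. Define the seminorm
$$\|x\|_*=\max_{0\le k\le J}\ \max_{\bar u\in\mathcal U_k}|\langle\bar u,x\rangle|/\lambda_k,$$
with an empty maximum equal to zero. Solve the linear program
$$\widehat g\in\arg\min\big\{\|g-\widetilde G\|_*:\ g\in[0,2]^n,\ g_i=0\text{ unless }i\text{ is free}\big\}.$$
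With $\widehat w=w(\widehat e)$, set
$$\widehat\psi_i(t)=\widehat w_iG_i-\widehat g_i\widehat w_i(\widehat w_iI_i-1),\qquad \widehat\tau=\frac1n\sum_i\{\widehat\psi_i(t)-\widehat\psi_i(t')\}.$$
This is an augmented weighting estimator. Both $\widehat g$ and $\widehat w$ depend only on the pilot, and $\widehat g_i\widehat w_i$ need not approximate $\mu_i(t)$.

**Theorem 4.1.** *Under Assumptions 1–3, for a constant $C$ depending only on $\Delta$ and $\epsilon$,*
$$\|\widehat\tau-\widehat\tau_{\rm HT}\|_{L^2}\le C\Big\{n^{-1/2}+\frac{\delta^2\sqrt m}{\rho}+\theta(m)\sqrt{\frac\rho m}\Big\}.$$
*For $m=m_\delta$ and $\rho=1/\{4(\Delta+1)\}$, the bound is of order $n^{-1/2}+\delta^2\sqrt{m_\delta}$.*

The proof is in Appendix A.

### 4.3 Step 3: Uncertainty and the Standard Error

Let $K_r$ have entries $\mathbf 1\{j\in B(i,r)\}$. Following Gao and Ding (2025), let $K_r^+$ be its positive semidefinite part. With $\widehat s_i=\widehat\psi_i(t)-\widehat\psi_i(t')-\widehat\tau$, define
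$$\widehat{\rm SE}=\max_{1\le r\le b_n}\frac1n\big(\widehat s^\top K_r^+\widehat s\big)^{1/2}.$$
Taking the maximum over radii removes the need for an upper restriction on $b_n$ in the coverage proof. The scores are bounded, so $\widehat{\rm SE}\le C\sqrt{v_{b_n}/n}$.

**Theorem 4.2.** *Fix $\Delta$, $\epsilon$ and a summable $\theta$. Consider any sequence of populations satisfying Assumptions 1–3 with $\delta^2\sqrt{m_\delta}=o(n^{-1/2})$. Take $m=m_\delta$, let $\rho\to0$ with $\sqrt n\,\delta^2\sqrt{m_\delta}/\rho\to0$, and let $b_n\to\infty$ at any rate. There are uniformly bounded $\sigma_n\ge0$, determined by the population and the pilot, such that:*

1. *$n\widehat{\rm SE}^2\ge\sigma_n^2-o_p(1)$.*
2. *If $1/\sigma_n=O_p(1)$, then $\sqrt n(\widehat\tau-\tau)/\sigma_n\Rightarrow N(0,1)$.*
3. *For all fixed $c_0>0$ and $\alpha\in(0,1)$,*
$$\liminf_n\Pr\Big\{|\widehat\tau-\tau|\le\Phi^{-1}(1-\alpha/2)\max(\widehat{\rm SE},c_0n^{-1/2})\Big\}\ge1-\alpha .$$

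*If $\theta(M)=0$ for some $M\ge\Delta+1$, the constant choice $b_n=2M$ suffices.*

The floor $c_0n^{-1/2}$ guards against a vanishing variance. For finite-range interference, the theorem gives valid intervals of length $O(n^{-1/2})$ whenever $\delta=o(n^{-1/4})$. The proof is in Appendix B.

## 5 Minimax Results

**Assumption 4 (lower bounds only).** The network is connected and has *regular growth*: $v_{2r+1}\le\Gamma\min_i|B(i,r)|$ for all $r\ge1$. At every node, both exposures are attainable and $I_i(t)$ is nondecreasing in the treatments. Also, $\epsilon\le4^{-\Delta-1}$.

Cycles, and cubic grids and tori of fixed dimension, have regular growth. Own treatment and "at least one treated neighbor" are both admissible choices of $t$.

**Theorem 5.1.** *Under Assumption 4, there are $c,C>0$ depending only on $\Delta,\Gamma$ with the following property. Suppose $C/n\le\delta^2\le1$ and $m_\delta\le c\sqrt n$. Then there is a class $\mathcal E$ with $\log|\mathcal E|\le n\delta^2$ such that every estimator $\check\tau$, randomized or not, satisfies*
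$$\sup_{e,Y}\Pr\big\{|\check\tau-\tau|\ge c\,\delta^2\sqrt{m_\delta}\big\}\ge2/5 .$$
*The supremum is over populations satisfying Assumptions 1 and 2.*

The proof compares two explanations of the same data. In one, regions with higher propensity tend to have higher fixed outcomes. In the other, each outcome responds weakly to the number of treated nodes in its region. Their exposure contrasts differ.

Let $\mathcal R_n(\mathcal E)$ be the minimax root-mean-square error over populations satisfying Assumptions 1 and 2.

**Corollary 5.2.** *Fix $\Delta,\Gamma,\epsilon$ and a summable $\theta$. Under Assumption 4, for all large $n$ and uniformly over $\delta\in[n^{-1/2},1]$,*
$$\sup_{\mathcal E}\mathcal R_n(\mathcal E)\asymp n^{-1/2}+\delta^2\sqrt{m_\delta},$$
*where $\mathcal E$ ranges over classes satisfying overlap and Assumption 3.*

Solving (1) gives Table 1. The worst case already occurs in a standard model.

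**Corollary 5.3.** *Under Assumption 4, let $\theta(m)=m^{-\gamma}$ with fixed $\gamma>1/2$. Let $\mathcal E_H$ consist of the $s$-sparse logistic propensities on an $n\times p$ feature matrix $H$ that satisfy overlap. If $s\ge1$, $p\ge n^3$ and $s\log p\le n$, then for large $n$,*
$$\sup_H\mathcal R_n(\mathcal E_H)\asymp n^{-1/2}+\Big(\frac{s\log p}{n}\Big)^{(2\gamma+1)/(2\gamma+2)}.$$

Thus the root-$n$ rate holds uniformly over feature matrices exactly when $s\log p\lesssim n^{\gamma/(2\gamma+1)}$. For independent units, $s\log p=o(\sqrt n)$ suffices (Wang and Shah, 2020). The proofs are in Appendix C.

## 6 Discussion

Observational network inference does not need an outcome model when the propensity class is small enough, and the decay of interference determines how small. Several restrictions remain. We assume bounded degree, whereas PIN allows slowly growing neighborhoods. The tuning uses $\theta$ and $\delta$, and the linear program can have exponentially many constraints. The lower bound concerns the worst class of a given complexity, so particular classes may be easier. The upper bound also holds on networks of exponential growth, but we do not know whether it is sharp there.

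## A The Calibrated Estimator: Derivation, Theory and Proof

### A.1 Derivation

Fix one exposure and write $w=w(e)$ and $\pi=\pi(e)$. Put $\beta_i=\widehat g_i\widehat w_i^2$. Since $\widehat w_i\pi_i-1=\pi_i(\widehat w_i-w_i)$,
$$\widehat\psi_i=w_iG_i-\beta_i(I_i-\pi_i)+(\widehat w_i-w_i)(G_i-\widehat g_i)-\widehat g_i\pi_i(\widehat w_i-w_i)^2. \tag{A.1}$$
Coupling the treatments gives $|\pi_i(f)-\pi_i(f')|\le\sum_{j\in N_i}|f_j-f'_j|$. Hence, for $f,f'\in\mathcal E$,
$$\|w(f)-w(f')\|_n\le\epsilon^{-2}(\Delta+1)\|f-f'\|_n. \tag{A.2}$$

We also use the inequality of Finner (1992). If $Z_1,\dots,Z_n$ are functions of independent variables, each of which enters at most $L$ of the functions, then $\mathbb E\exp(\sum_iZ_i)\le\prod_i(\mathbb E\exp(LZ_i))^{1/L}$. When $Z_i$ lies in an interval of length $l_i$, Hoeffding's lemma then gives
$$\Pr\Big\{\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\ge x\Big\}\le2\exp\Big(-\frac{2x^2}{L\sum_il_i^2}\Big). \tag{A.3}$$

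### A.2 Theoretical Results

Assumptions 1–3 are in force, and constants depend only on $\Delta,\epsilon$.

**Lemma A.1.** $\mathbb E\|\widehat e-e\|_n^4\le C\delta^4/\rho^2$.

**Lemma A.2.** $\|\langle\widehat w-w,G-\widehat g\rangle\|_{L^2}\le C\delta^2\sqrt m/\rho$.

Let $P$ be the law of $(R,S,D,\widetilde Y_S)$. Let $Q$ be the law obtained when the coin at $i$ uses $\mathbb E_e[Y_i\mid D_{B_i^m}]$ in place of $Y_i$.

**Lemma A.3.** *We have ${\rm KL}(P\|Q)\le\frac43qn\theta(m)^2$. Moreover, $X=n^{-1}\sum_i\beta_i(I_i-\pi_i)$ satisfies $\mathbb E_PX^2\le C\{n^{-1}+q\theta(m)^2\}$.*

Lemma A.2 combines robust mean estimation with chaining, an idea also used by Bartl and Mendelson (2025). Lemma A.3 uses the information method of Russo and Zou (2016).

### A.3 Proof

*Proof of Lemma A.1.* Let
$$\ell_j(f)=\mathbf 1\{j\in R\}\{(D_j-f_j)^2-(D_j-e_j)^2\},\qquad \mathcal L(f)=\sum_j\ell_j(f).$$
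The summands are independent, with $|\ell_j|\le1$, $\mathbb E\ell_j=\rho(f_j-e_j)^2$ and $\mathbb E\ell_j^2\le4\mathbb E\ell_j$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\{-\mathcal L(f)/8\}\le\exp\{-\rho n\|f-e\|_n^2/16\},\qquad \mathbb E\exp\{\mathcal L(f)/8\}\le\exp\{3\rho n\|f-e\|_n^2/16\}.$$
Choose $e^{(k)}\in\mathcal E_k$ within $\delta_k$ of $e$. Since $\mathcal L(\widehat e)\le\mathcal L(e^{(0)})$, Cauchy–Schwarz gives
$$\mathbb E\exp\Big(\frac{\rho n\|\widehat e-e\|_n^2}{32}\Big)\le\Big[\sum_{f\in\mathcal E_0}\mathbb E\exp\Big(\frac{\rho n\|f-e\|_n^2}{16}-\frac{\mathcal L(f)}8\Big)\Big]^{1/2}\Big[\mathbb E\exp\frac{\mathcal L(e^{(0)})}8\Big]^{1/2}.$$
Assumption 3 implies $\log|\mathcal E_0|\le4n\delta^2$, so the right side is at most $\exp(3n\delta^2)$. Thus $\rho n\|\widehat e-e\|_n^2/32$ exceeds $3n\delta^2+x$ with probability at most $\exp(-x)$. Integrate, using $n\delta^2\ge1$. □

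*Proof of Lemma A.2.* **A feasible vector.** Let $p_i$ be the probability that $i$ is free. Each node lies in $U$ with probability at most $\rho+mq=2\rho$, so $p_i\ge1/2$. Hence $g_i^*=G_i\mathbf 1\{i\text{ is free}\}/p_i$ is feasible. Optimality of $\widehat g$ gives
$$\|G-\widehat g\|_*\le2\|\widetilde G-G\|_*+\|g^*-G\|_*. \tag{A.4}$$

**Concentration.** Condition on $D$ and fix $\bar u\in\mathcal U_k$. The summands of $\langle\bar u,\widetilde G-G\rangle$ are independent and centered. Each is bounded by $3/(2qn\lambda_k)=3\lambda_k/(2h_k)$, and their total variance is at most $9/(4qn)=9\lambda_k^2/(4h_k)$. For $x\ge5$, Bernstein's inequality gives
$$\Pr\{|\langle\bar u,\widetilde G-G\rangle|>x\lambda_k\}\le2\exp\{-h_kx^2/(9/2+x)\}\le2\exp(-h_kx/2).$$

The summands of $\langle\bar u,g^*-G\rangle$ are centered functions of the selectors defining $R$ and $S$. Each selector enters at most $(\Delta+1)m$ of them, and $\sum_il_i^2\le4/n$. By (A.3),
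$$\Pr\{|\langle\bar u,g^*-G\rangle|>x\lambda_k\}\le2\exp\Big(-\frac{h_kx^2}{2(\Delta+1)\rho}\Big)\le2\exp(-h_kx/2).$$
We have $|\mathcal U_k|\le\exp(h_k)$ and $h_k\ge k+1$. A union bound therefore shows that both seminorms on the right of (A.4) have tails at most $C\exp(-x/2)$. In particular, $\mathbb E\|G-\widehat g\|_*^4\le C$.

**Chaining.** For a direction at level $k$, we have $n^{-1}\sum_i|u_i-\bar u_i|\le\lambda_k\|u\|_n^2=\lambda_k$. Also $|G_i-\widehat g_i|\le2$. So for all $(f,f')\in\mathcal E_k\times\mathcal E_{k-1}$,
$$|\langle w(f)-w(f'),G-\widehat g\rangle|\le C\|f-f'\|_n\,\lambda_k(\|G-\widehat g\|_*+2).$$
Telescope along $\widehat e,e^{(0)},\dots,e^{(J)},e$. The last link has length at most $\delta_J\le\delta^2$, and we bound its contribution by Cauchy–Schwarz and (A.2). Then
$$|\langle\widehat w-w,G-\widehat g\rangle|\le C(\|G-\widehat g\|_*+2)\Big\{\lambda_0\|\widehat e-e\|_n+\sum_{k=0}^J\delta_k\lambda_k\Big\}+C\delta^2 .$$
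Assumption 3 gives $\sum_k\delta_k\lambda_k\le C\delta^2/\sqrt q$, and hence $\lambda_0\le C\delta/\sqrt q$. By Cauchy–Schwarz and Lemma A.1, the $L^2$ norm is at most $C\delta^2/\sqrt{q\rho}=C\delta^2\sqrt m/\rho$. □

*Proof of Lemma A.3.* The law of $(R,S,D)$ is the same under $P$ and $Q$. For $y,y'\in[0,1]$, the divergence between coins with success probabilities $(1+2y)/4$ and $(1+2y')/4$ is at most their chi-square divergence, which is at most $\frac43(y-y')^2$. Sum over $i\in S$ and use Assumption 2 to obtain the first claim.

Under $Q$, the coins depend on $D$ only through $D_U$. Given the pilot, the treatments outside $U$ therefore keep their product law. The coefficients $\beta_i$ are then fixed, bounded by $2\epsilon^{-2}$, and zero unless $N_i\cap U=\emptyset$. By (A.3) with $L=\Delta+1$, there is $c>0$ with $\mathbb E_Q\exp(cnX^2)\le2$. The variational inequality for relative entropy gives
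$$cn\,\mathbb E_PX^2\le{\rm KL}(P\|Q)+\log2. \qquad\square$$

*Proof of Theorem 4.1.* Average (A.1) over $i$. Lemma A.3 controls the second term and Lemma A.2 the third. By (A.2) and Lemma A.1, the fourth has $L^2$ norm at most $C\delta^2/\rho$. Subtract the expansions for $t$ and $t'$. At $m=m_\delta$, use $\theta(m)/\sqrt m\le\delta^2\sqrt m$. □

## B The Standard Error: Theory and Proof

### B.1 Theoretical Result

Here $\theta$ is summable and constants may depend on it. Put $\Theta(M)=\sum_{k\ge0}(2^kM)^{1/2}\theta(2^kM)$. Monotonicity and summability imply that $\Theta(M)$ is finite and tends to zero.

Every centered function of $D$ has an orthogonal Hoeffding decomposition indexed by nonempty sets $V$ of treatments. Conditioning on $D_B$ keeps exactly the components with $V\subset B$.

**Lemma B.1.** *Let $x_1,\dots,x_n$ be centered, uniformly bounded functions of $D$ with $\|x_i-\mathbb E[x_i\mid D_{B_i^m}]\|_{L^2}\le C\theta(m)$ for all $m\ge\Delta+1$. Let $c_{iV}$ be the $L^2$ norm of the $V$-component of $x_i$. For $y\in\mathbb R^n$ and $M\ge\Delta+1$,*
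$$\sum_V\Big(\sum_{i:V\not\subset B_i^M}|y_i|c_{iV}\Big)^2\le C\Theta(M)^2\sum_iy_i^2,\qquad \sum_V\Big(\sum_i|y_i|c_{iV}\Big)^2\le C\sum_iy_i^2 .$$
*In particular, ${\rm Var}(\sum_iy_ix_i)\le C\sum_iy_i^2$.*

### B.2 Proof

*Proof of Lemma B.1.* Consider the pairs $(i,V)$ with $V\subset B_i^{2^{k+1}M}$ but $V\not\subset B_i^{2^kM}$. Each $V$ occurs for at most $2^{k+1}M$ indices $i$. By Cauchy–Schwarz, the sum of squares restricted to these pairs is at most $C2^{k+1}M\theta(2^kM)^2\sum_iy_i^2$. Components of $x_i$ contained in no $B_i^m$ vanish, because $\theta\to0$. Minkowski's inequality over $k$ proves the first bound.

For the second, take $M=\Delta+1$ and add the pairs with $V\subset B_i^M$. The same argument bounds their contribution by $CM\sum_iy_i^2$. □

*Proof of Theorem 4.2.* **Removing leakage.** Let
$$\psi_i(D)=F_i(D)-\beta_i(t)\{I_i(t)-\pi_i(t)\}+\beta_i(t')\{I_i(t')-\pi_i(t')\}.$$
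Equation (A.1) and Lemmas A.1 and A.2 give
$$\widehat\tau=\frac1n\sum_i\psi_i(D)+o_p(n^{-1/2}),\qquad\|\widehat\psi(t)-\widehat\psi(t')-\psi(D)\|_n=o_p(1). \tag{B.1}$$
By Lemma A.3 and (1), ${\rm KL}(P\|Q)\le\frac43\rho n\delta^4m_\delta\to0$. By Pinsker's inequality, (B.1) also holds under $Q$, and it suffices to prove the theorem under $Q$.

**Removing the pilot treatments.** Let $D'$ equal $D$ outside $U$ and be a fresh draw on $U$. Under $Q$, the vector $D'$ has the product law and is independent of the pilot. The terms involving $\beta$ are the same at $D$ and $D'$.

Let $F$ be a fixed function with Hoeffding components $F_V$. Since $\Pr(V\cap U\ne\emptyset)\le2\rho|V|$,
$$\mathbb E\{F(D)-F(D')\}^2=2\sum_V\Pr(V\cap U\ne\emptyset)\|F_V\|_{L^2}^2\le4\rho M\,{\rm Var}F+2\sum_{|V|>M}\|F_V\|_{L^2}^2 .$$
No set with $|V|>M$ lies in any $B_i^M$. For $F=\sum_iF_i$, Lemma B.1 bounds the right side by $Cn\{\rho M+\Theta(M)^2\}$. For $F=F_i$, it is at most $C\{\rho M+\theta(M)^2\}$. Letting $n\to\infty$ and then $M\to\infty$ shows that (B.1) holds with $D'$ in place of $D$.

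Put $x_i=\psi_i(D')-\mu_i(t)+\mu_i(t')$ and $z_i=\mu_i(t)-\mu_i(t')-\tau$. Given the pilot, the $x_i$ satisfy the hypotheses of Lemma B.1, with constants that do not depend on the pilot. Define $\sigma_n^2=n^{-1}{\rm Var}(\sum_ix_i\mid\text{pilot})\le C$. Then
$$\sqrt n(\widehat\tau-\tau)=n^{-1/2}\sum_ix_i+o_p(1),\qquad\|\widehat s-z-x\|_n=o_p(1). \tag{B.2}$$
Expectations below are conditional on the pilot, and all bounds are uniform over it.

**Normal approximation.** Put $x_i^M=\mathbb E[x_i\mid D'_{B_i^M}]$. For fixed $M$, these variables are uniformly bounded and have a dependency graph of degree at most $M^2$. A standardized sum of such variables is asymptotically normal when its variance is at least a constant times $n$ (Baldi and Rinott, 1989). If the variance is $o(n)$, the sum is $o_p(\sqrt n)$.

Also, $\|n^{-1/2}\sum_i(x_i-x_i^M)\|_{L^2}\le C\Theta(M)$ by Lemma B.1. Apply these facts along subsequences of arbitrary pilot values, and let $M\to\infty$. It follows that the conditional law of $n^{-1/2}\sum_ix_i$ is within $o(1)$ of $N(0,\sigma_n^2)$ in bounded-Lipschitz distance, uniformly over pilots. This proves claim 2.

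**Variance bound.** Fix $M$ and put $K=K_{2M}$. Both $K$ and $K^+$ have operator norm at most $v_{2M}\le(\Delta+1)^{2M}$. By (B.2), $K^+\succeq0$ and $K^+\succeq K$,
$$n^{-1}\widehat s^\top K^+\widehat s\ge2n^{-1}z^\top K^+x+n^{-1}x^\top Kx-o_p(1).$$
The first term on the right is centered with variance $O(1/n)$, by Lemma B.1.

The second term is within $o_p(1)$ of its mean. Indeed, replacing $x$ by $x^{M'}$ changes it by at most $Cv_{2M}\theta(M')$ in $L^1$. After the replacement it is an average of bounded variables with a dependency graph of bounded degree. Now let $M'\to\infty$.

If $K_{ij}=0$, then $B_i^M$ and $B_j^M$ are disjoint, so no nonempty $V$ lies in both. By Cauchy–Schwarz and Lemma B.1,
$$|n\sigma_n^2-\mathbb Ex^\top Kx|\le2\sum_V\Big(\sum_{i:V\not\subset B_i^M}c_{iV}\Big)\Big(\sum_jc_{jV}\Big)\le Cn\Theta(M).$$
Once $b_n\ge2M$, we obtain $n\widehat{\rm SE}^2\ge\sigma_n^2-C\Theta(M)-o_p(1)$. Letting $M\to\infty$ proves claim 1. If $\theta(M)=0$, then $\Theta(M)=0$ and this single $M$ suffices.

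**Coverage.** Let $\bar\sigma_n=\max(\sigma_n,c_0)$. The normal approximation gives, for $x>0$,
$$\limsup_n\Pr\{\sqrt n|\widehat\tau-\tau|>x\bar\sigma_n\}\le2\{1-\Phi(x)\}.$$
Claim 1 gives $\max(\sqrt n\,\widehat{\rm SE},c_0)/\bar\sigma_n\ge1-o_p(1)$. Claim 3 follows. □

## C The Minimax Lower Bound: Derivation and Proof

Perturbing propensities and outcomes with shared random signs goes back to Robins et al. (2009). Here the alternative model reproduces the resulting association through interference. A random-codebook argument of the kind introduced by Wyner (1975) then makes the propensity class small.

### C.1 Derivation

Constants depend only on $\Delta,\Gamma$. Write $m=m_\delta<n$ and $I_i=I_i(t)$. From (1) and $\theta\le1$,
$$m\delta^2\le\Delta+1,\qquad\theta(m')\ge m\delta^2/2\quad\text{for }\Delta+1\le m'<m. \tag{C.1}$$

**Regions.** Let $r\ge1$ be the largest integer with $v_{2r-1}\le m$. Regular growth gives $m/\Gamma\le|B(i,r)|\le m$ for all $i$. Choose a maximal set of centers $o_1,\dots,o_L$ at pairwise distances greater than $2r$. Put $V_b=B(o_b,r)$ and $O_b=B(o_b,r-1)$.

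The $V_b$ are disjoint. The balls $B(o_b,2r)$ cover the network and have at most $(\Delta+1)m$ nodes each. Also $|O_b|\ge|V_b|/(\Delta+1)$. Thus
$$L\le\Gamma n/m,\qquad\sum_b|O_b|\ge\frac{n}{\Gamma(\Delta+1)^2},\qquad N_i\subset V_b\subset B_i^m\quad(i\in O_b). \tag{C.2}$$

**Propensities.** Put $a=c_1\delta$ and $\nu=a\sqrt m$. Choose $c_1$ so that $c_1\sqrt{\Delta+1}\le1/8$ and $152\Gamma c_1^2\le1/2$. Then $a\le\nu\le1/8$.

For $\xi\in\{-1,1\}^L$, let $e_j^\xi=1/2+a\xi_b$ on $V_b$, and $e_j^\xi=1/2$ elsewhere. These vectors satisfy overlap by Assumption 4. Define
$$\kappa=\operatorname{artanh}(2a)\in[2a,3a],\qquad \Sigma_b=\sum_{j\in V_b}(2D_j-1),\qquad\eta_b=\tanh(\kappa\Sigma_b).$$
For uniform $\xi$, Bayes' rule gives $\eta_b=\mathbb E[\xi_b\mid D]$. For every fixed $\xi$,
$$\mathbb E_\xi\eta_b^2\le\mathbb E_\xi(\kappa\Sigma_b)^2\le9a^2(m+4a^2m^2)\le18\nu^2. \tag{C.3}$$

**Outcomes.** Set $Y_i=I_iW_b$ for $i\in O_b$, and $Y_i=0$ elsewhere. We use two priors. Under each, the population is drawn first, and then $D$ is drawn with propensity $e^\xi$.

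- *Prior 1.* Given $\xi$, the $W_b$ are constants drawn independently with density $1+\nu\xi_b(2x-1)$ on $[0,1]$.
- *Prior 0.* Draw independent uniform $\omega_b\in[0,1]$, independently of $\xi$. For each assignment $\mathbf d$, let $W_b(\mathbf d)$ be the unique solution in $[0,1]$ of $x-\nu\eta_b(\mathbf d)x(1-x)=\omega_b$.

Under prior 0, the $W_b$ are independent given $D$, with densities $1+\nu\eta_b(2x-1)$, whatever the law of $\xi$. Under prior 1 with uniform $\xi$, the same is true. So for uniform $\xi$, both priors give $(D,W)$ the same law $\bar P$. The observed data are a function of $(D,W)$.

### C.2 Proof

*Proof of Theorem 5.1.* **The populations are admissible.** Under prior 1, $Y_i$ depends only on $D_{N_i}$. Under prior 0, $|W_b-\omega_b|\le\nu|\eta_b|/4$. By (C.3), for every $\xi$ and $\omega$,
$$\|W_b-\omega_b\|_{L^2}\le2\nu^2\le m\delta^2/2. \tag{C.4}$$
The variable $I_i\omega_b$ depends only on $D_{N_i}$, and conditional expectation is the best $L^2$ approximation. Hence (C.1) gives Assumption 2 at volumes below $m$. At volumes of at least $m$, the error is zero by (C.2).

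**The estimands separate.** Put $Z=\tau-n^{-1}\sum_b|O_b|W_b$. Under prior 1, $Z=0$. Under prior 0, $Z=n^{-1}\sum_bZ_b$ with
$$Z_b=\sum_{i\in O_b}\{\mathbb E_\xi[W_b\mid I_i=1,\omega_b]-W_b\}.$$
Take $\xi$ uniform, so that the $Z_b$ are independent. For each $\mathbf d$, the average of $W_b(\mathbf d)$ over $\omega_b$ is $1/2+\nu\eta_b(\mathbf d)/6$. Therefore
$$\mathbb E[Z_b\mid\xi]=\frac\nu6\sum_{i\in O_b}\frac{{\rm Cov}_\xi(\eta_b,I_i)}{\pi_i(t;e^\xi)}.$$

Let $\partial_j$ denote the change in a function when $D_j$ moves from $0$ to $1$. Since $I_i$ is nondecreasing and nonconstant, some $j\in N_i$ has $\mathbb E_\xi\partial_jI_i\ge4^{-\Delta}$. By (C.3), $|\kappa\Sigma_b|\le1$ with probability at least $1/2$. Since $2\kappa\le1$, this gives $\mathbb E_\xi\partial_j\eta_b\ge\kappa\operatorname{sech}^2(2)$.

Nondecreasing functions of independent variables have nonnegative covariance (Harris's inequality). Apply this conditionally on $D_j$, and use the law of total covariance:
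$${\rm Cov}_\xi(\eta_b,I_i)\ge e_j^\xi(1-e_j^\xi)\,\mathbb E_\xi\partial_j\eta_b\;\mathbb E_\xi\partial_jI_i\ge ca .$$
By (C.2), $\mathbb EZ\ge2\zeta$, where $\zeta=c_2\nu a=c_2c_1^2\delta^2\sqrt m$ and $c_2>0$.

By (C.4) and $\pi_i\ge4^{-\Delta-1}$, we have $\mathbb EZ_b^2\le Cm^2\nu^4$. Hence ${\rm Var}Z\le Cm\nu^4/n$. Chebyshev's inequality gives
$$\Pr\nolimits_0(Z<\zeta)\le Cm^2/n\le1/10, \tag{C.5}$$
provided $m\le c\sqrt n$ with $c$ small.

**A small class suffices.** We use an integer parameter $s\ge1$. The theorem needs only $s=1$, while Corollary 5.3 needs general $s$.

Split the regions into $s$ groups, possibly empty, of at most $L/s+1$ regions each. For each group, draw a codebook of $N=\lfloor\exp(n\delta^2/s)\rfloor$ independent uniform sign patterns. Form $\xi$ by choosing one entry uniformly from each codebook, independently. The resulting class has $\log|\mathcal E|\le s\log N\le n\delta^2$. Let $P_0$ and $P_1$ be the laws of $(D,W)$ under the two priors, given the codebooks.

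Under prior 1, the likelihood ratio of a fixed $\xi$ against $\bar P$ is $\prod_b(1+\xi_b\phi_b)$, where
$$\phi_b=\frac{\eta_b+\nu(2W_b-1)}{1+\nu\eta_b(2W_b-1)},\qquad \mathbb E_{\bar P}\phi_b^2\le8(18\nu^2+\nu^2)=152\nu^2 .$$
Within one group, the likelihood ratio of $P_1$ is an average of $N$ such products. For fixed data, they are independent over the codebook draw and have mean one. The expected chi-square divergence for the group is therefore at most
$$N^{-1}(1+152\nu^2)^{L/s+1}\le N^{-1}\exp\{3+n\delta^2/(2s)\}\le CN^{-1/2},$$
where we used $\nu^2L\le\Gamma c_1^2n\delta^2$. Groups are independent, so
$$\mathbb E\chi^2(P_1\|\bar P)\le\exp(CsN^{-1/2})-1 .$$

The law $P_0$ has the same marginal for $D$ as $P_1$, and the same conditional law of $W$ given $D$ as $\bar P$. Thus ${\rm TV}(P_0,\bar P)\le{\rm TV}(P_1,\bar P)$. It follows that $\mathbb E\,{\rm TV}(P_0,P_1)\le1/10$ whenever $N\ge C's^2$. For $s=1$, this holds once $n\delta^2\ge C$.

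Averaged over the codebooks, $\xi$ is uniform, so (C.5) holds on average. We can therefore fix codebooks with
$${\rm TV}(P_0,P_1)+\Pr\nolimits_0(Z<\zeta)\le1/5 .$$

**Conclusion.** For any estimator, let $E$ be the event $\check\tau-n^{-1}\sum_b|O_b|W_b\ge\zeta/2$. Under prior 1, $E$ forces an error of at least $\zeta/2$. Under prior 0, so does $E^c\cap\{Z\ge\zeta\}$. The two probabilities sum to at least $4/5$, so one of them is at least $2/5$. □

*Proof of Corollary 5.2.* The upper bound follows from Theorem 4.1 and Lemma B.1.

For the term $n^{-1/2}$, take $e_j=1/2$ and $Y_i=I_i(t)y_i$, with independent fair bits $y_i$ as a prior. Then $\tau=n^{-1}\sum_iy_i$, and $y_i$ is unobserved when $I_i(t)=0$. The Bayes mean squared error is $\sum_i\Pr(T_i\ne t)/(4n^2)\ge\epsilon/(4n)$.

Theorem 5.1 supplies the term $\delta^2\sqrt{m_\delta}$ except in two cases, and in both that term is $O(n^{-1/2})$. If $n\delta^2<C$, then (C.1) gives $\delta^2\sqrt{m_\delta}\le\delta\sqrt{\Delta+1}$. If $m_\delta>c\sqrt n$ and $n$ is large, then summability gives $\theta(m)\le Cm^{-1/2}$, and (C.1) gives
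$$\delta^2\sqrt{m_\delta}\le2\theta(m_\delta-1)/\sqrt{m_\delta}\le C/m_\delta. \qquad\square$$

*Proof of Corollary 5.3.* On a fixed support, the logistic model is a bounded VC-subgraph class of dimension $O(s)$. Its covering entropy is therefore at most $Cs\log(C/u)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). A union over supports gives $\mathcal H(u)\le Cs\log p$ for $u\ge1/(2n)$. Assumption 3 thus holds with $\delta^2=Cs\log p/n$, unless this exceeds one, in which case the upper bound is trivial. Theorem 4.1 and Lemma B.1 give the upper bound, since $m_\delta\asymp\delta^{-2/(1+\gamma)}$.

For the lower bound, use the construction above with $N=\lfloor p/s\rfloor$ and $\delta^2=s\log N/n\asymp s\log p/n$. The hypotheses imply $N\ge C's^2$ for large $n$. Make each codeword a feature equal to its sign on each region of its group and zero elsewhere, and pad with zero features. Then $\operatorname{logit}e^\xi$ is $2\kappa$ times a sum of $s$ features, so $\mathcal E\subset\mathcal E_H$. The term $n^{-1/2}$ and the case $m_\delta>c\sqrt n$ are handled as in Corollary 5.2. □
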